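# Polylog-Competitive Deterministic Routing by Name with Compact Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a node must know about its network in order to route packets that carry only the name of their destination. The main result is that polylogarithmically many bits per incident link suffice:

> *In any connected undirected network with arbitrary fixed node names, each node $v$ can be given a table of $\deg(v)\cdot\mathrm{poly}(\log n)$ bits with which a deterministic CONGEST algorithm delivers every polynomial-size batch of packets within a polylogarithmic factor of the optimal completion time.*

Earlier schemes for general networks give the nodes the whole topology, rename the nodes, or bound path lengths but not congestion. Our tables are computed centrally in expected polynomial time. The algorithm uses control messages and working memory, so it is not stateless.

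The technical core is a static distributed dictionary of independent interest. Let small records be placed and replicated arbitrarily in the network. With polylogarithmically many bits per record and link at each node, any batch of lookups for existing keys is answered within a polylogarithmic factor of the time needed by an offline scheduler that knows where every copy is.

## 1 Introduction

A packet usually says whom it is for, but not where that recipient is. Finding out is itself a communication problem, and it uses the same links as the traffic. We study the following formulation.

> *The nodes of an undirected graph have names that we do not control. Each node stores a small table. Later, nodes receive packets addressed to names. Each edge carries one short message per round in each direction. The goal is to deliver all packets as early as possible.*

Haeupler, Patel, Roeyskoe, Stein and Zuzic [HPR+24] proved that every network has deterministic routing tables with polylog-competitive **completion time**. Their nodes know the entire topology, and the reason they give concerns names. In a tree of depth two, a root that does not know which names lie below which child needs $\tilde\Omega(\sqrt n)$ rounds on an instance with constant optimum. Some prior knowledge is therefore necessary. How much is needed was left open.

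The theory of **compact routing** gives two partial answers. If only path lengths matter, small tables suffice even with arbitrary names [ABLP89, AP90, AGM+08]. Such schemes are called **name-independent**, and they may send all traffic through a few landmarks. If congestion matters, small tables suffice provided that the designer replaces the names by topology-dependent labels [RS19, CR20, HRG22]. This assumes that the sender has already found out where the recipient is.

We obtain arbitrary names, small tables, near-optimal completion time and determinism together.

**Theorem 1.1.** *Let $G$ be a connected undirected graph with $n$ nodes, $\mathrm{poly}(n)$ edges and arbitrary distinct $O(\log n)$-bit node names. There are tables of $\deg(v)\cdot\mathrm{poly}(\log n)$ bits at each node $v$, and a deterministic CONGEST algorithm using them, with the following guarantee. Every demand $d$ of $\mathrm{poly}(n)$ packets, addressed only by destination name, is delivered in $\mathrm{OPT}(d)\cdot\mathrm{poly}(\log n)$ rounds.*

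Here $\mathrm{OPT}(d)$ is the offline-optimum completion time, defined in Section 2. Up to polylogarithmic factors, a table is as small as the node's list of neighbors.

**Consequences for distributed storage.** The proof resolves names by solving a more general problem.

**Theorem 1.2.** *Let $G$ be as above. Let each node $v$ hold $b(v)\le\mathrm{poly}(n)$ fixed records, each with an $O(\log n)$-bit key and a $\mathrm{poly}(\log n)$-bit value. A record may have copies at many nodes. There are tables of $(\deg(v)+b(v))\cdot\mathrm{poly}(\log n)$ bits, and a deterministic CONGEST algorithm using them, with the following guarantee. In every batch of $\mathrm{poly}(n)$ lookups, of which $z$ ask for keys that do not exist, all other lookups are answered in $(\mathrm{OPT}+z)\cdot\mathrm{poly}(\log n)$ rounds.*

The benchmark $\mathrm{OPT}$ knows the whole batch and chooses a copy and a path for every lookup of an existing key. Thus one index preserves, for all batches at once, whatever locality and bandwidth a placement of the data offers.

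**Consequences for compact routing.** To our knowledge, no name-independent compact scheme for general graphs was known to be polylog-competitive even for congestion alone, and even with randomization.

**Corollary 1.3.** *With the tables of Theorem 1.1, every demand of $\mathrm{poly}(n)$ packets can be delivered deterministically so that, up to the last delivery, each edge carries $C^*\cdot\mathrm{poly}(\log n)$ messages, including control messages. Here $C^*$ is the minimum congestion of the demand.*

**Computational aspects.** A centralized Las Vegas algorithm builds the tables in expected polynomial time. Its random choices are verified, so the output is always correct for all batches. We do not optimize the polylogarithmic factors, and we do not treat changes to the graph or to the records.

## 2 Preliminaries

We write $\tilde O(\cdot)$ to hide $\mathrm{poly}(\log n)$ factors. The graph $G=(V,E)$ has $n\ge2$ nodes and $m$ edges. Parallel edges are allowed and count toward degrees. For a function $f$ and a set $X$, $f(X)$ denotes the sum of $f$ over $X$, except when $f$ is a hash function.

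**The model.** Preprocessing sees $G$, the names and the records, and writes one table at each node. An adversary who sees the tables then places packets or lookups at nodes, and all nodes start together. In each round of the CONGEST model, a node may send $O(\log n)$ bits over each incident edge. A packet has $O(\log n)$ bits. Memory used during a run does not count toward the table.

**Completion time.** The **congestion** $C(P)$ of a path set $P$ is the largest number of its paths that share an edge. The **dilation** $D(P)$ is the largest number of edges on a path. The best schedule for $P$ takes $\Theta(C(P)+D(P))$ steps [LMR94].

**Definition 2.1.** For a demand $d=\{(s_i,t_i)\}_i$, $\mathrm{OPT}(d)$ is the minimum of $C(P)+D(P)$ over path sets with one $(s_i,t_i)$-path for each $i$. For a batch of lookups, $\mathrm{OPT}$ is the same minimum over path sets that connect the source of each lookup of an existing key to some node holding that key.

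Optimal paths may be taken to be simple. We use three published tools.

**Neighborhood covers [AP90].** In any $n$-point metric one can compute, in polynomial time, a family of clusters such that every ball of radius $4$ lies in some cluster. Every cluster has diameter at most $\Delta=O(\log n)$, and every point lies in at most $\omega=O(\log n)$ clusters.

**Hypercubes [Bat68, NS81].** A hypercube with $N$ processors can deterministically sort, or perform one round of arbitrary concurrent reads or writes among its processors, in $O(\log^2N)$ steps.

**Dispersers [TUZ07].** For every $\nu$ and every power of two $K\le2^\nu$, there is a bipartite graph with left side $\{0,1\}^\nu$, left degree $\delta=\mathrm{poly}(\nu)$ and $M\ge K/\mathrm{poly}(\nu)$ right vertices, in which any $K$ left vertices have at least $M/2$ neighbors. The $j$-th neighbor of a left vertex is computable in $\mathrm{poly}(\nu)$ time.

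**Lemma 2.2.** *There is an integer $\gamma=\tilde O(1)$ such that for every power of two $\lambda\le\mathrm{poly}(n)$ there is an explicit family $\mathcal F_\lambda$ of $\tilde O(1)$ functions from keys to $[\lambda]$ with the following property. Every set $Q$ of keys is mapped by some $f\in\mathcal F_\lambda$ onto at least $\min(|Q|,\lambda)/\gamma$ values.*

*Proof.* Pad keys to $\nu=O(\log n)$ bits, with $2^\nu\ge\lambda$. For each power of two $K\le\lambda$ and each $j$, include the function "$j$-th neighbor modulo $K$" of the disperser for $K$. Given a nonempty $Q$, take the largest such $K\le|Q|$. Some $j$ yields at least $M/(2\delta)$ distinct neighbors. Since $M\le2K\delta$, reducing modulo $K$ loses a factor of at most $2\delta$. ∎

## 3 Technical Contribution

Our main technical contribution is Theorem 1.2. It is built on a hierarchy of overlapping clusters with $O(\log n)$ levels. Each cluster can act as a parallel computer. Clusters on consecutive levels are joined by **portals**, which have enough capacity for all traffic that needs to cross them. A lookup climbs the clusters around its source and asks each of them for its key.

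### 3.1 Proof Overview: Storing the Directory of a Cluster

The usual approach hashes the records of a cluster uniformly over its nodes. This fails here because storage and bandwidth may be in different places. If most of the cluster lies behind one edge, then almost every lookup crosses that edge, even when all requested records are in the well-connected part. That part, in turn, has no room for the whole directory.

**Idea: one cache for each bandwidth.** For every power of two $\lambda$ we choose a set of records with two properties. It can be stored so that it is readable at rate about $\lambda$. Moreover, the records outside it cannot be fetched at a rate above $\lambda$, even by the offline optimum. The two properties come from the two parts of one minimum cut (Lemma 6.2). We query the caches from fastest to slowest. The lookups that miss one cache are then few enough for the next.

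**Idea: banks.** A cache that tolerates uniform accesses need not tolerate adversarial ones. We round its flow into about $\lambda$ search trees that can all be used at full rate simultaneously. Dispersers then assign each record to a few trees, so that every set of keys can be spread over them.

### 3.2 Proof Overview: Lookups with Noise

A cluster also receives lookups whose records are elsewhere. They look like all other lookups and can swamp the slow caches.

**Strategy: search only while the exit is overloaded.** The number of such lookups is bounded by the capacity of the portal through which they will leave. While a portal has more than twice that number waiting, most of them can be answered in this cluster, so we continue with slower caches. Once the waiting lookups fit, we send all of them up, including those that could have been answered here.

**Idea: reserve capacity for every higher cluster.** A lookup that leaves early becomes the responsibility of a higher cluster, whose caches must have been sized for it. Since clusters overlap, one portal can feed many higher clusters, and they cannot all reserve its full capacity. We give each of them a share. The shares on one level sum to at most $\omega$ times the capacity. A lookup stops searching only when it fits into its share for every higher level.

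## 4 Related Work

**Compact routing for congestion and completion time.** Räcke [Räc02] showed that every undirected graph has a polylog-competitive oblivious routing for congestion. Räcke and Schmid [RS19] implemented it with $\tilde O(\deg v)$-bit tables, and Czerner and Räcke [CR20] extended this to weighted graphs. Both schemes are randomized and use labels. Embedding a hypercube into each cluster is an idea from [RS19]. Ghaffari, Haeupler and Zuzic [GHZ21] added hop constraints. Haeupler, Räcke and Ghaffari [HRG22] gave compact hop-constrained tables with subpolynomial overhead.

**Names and object location.** Climbing through neighborhood covers and consulting a directory at each level is the classical method for name-independent routing and tracking [AP90, AP95]. Plaxton, Rajaraman and Richa [PRR97] locate nearby replicas in growth-restricted metrics. These works measure distance. Congestion-competitive data management [MMVW97, Räc02] does not limit a node's memory to its own share of the data.

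**Deterministic parallel memory.** Placing copies by an expander and retrying them in rounds is due to Upfal and Wigderson [UW87], and is closely related to batch codes [IKOS04]. Section 6.4 applies this method once the banks have been built.

**Length-constrained hierarchies.** Section 5 is a variant of the nested length-constrained expander hierarchy of Haeupler, Long, Roeyskoe and Saranurak [HLRS26], equipped with covers and embedded routers as in [HHL+24]. We do not claim the hierarchy as new. Appendix A proves the form we need, using an exponential potential in the style of [HRG22].

**A comparison with [HPR+24].** That paper uses no control messages, does not modify packets, and needs no memory beyond the packet queues. Our algorithm gives up these three properties. In exchange, it replaces knowledge of the whole graph by $\tilde O(\deg v)$ bits, with the same addressing by name and the same kind of worst-case guarantee. Treating indistinguishable useless traffic as noise of bounded proportion follows their analysis of scheduling. We do not use their scheduler or semi-oblivious path sets.

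## 5 The Portal Hierarchy

### 5.1 Formal Results

Fix an integer length scale $h\le2n$, and let $L=\lceil\log_2m\rceil+2$. Suppose we are given edge weights $x_0\ge x_1\ge\dots\ge x_L\ge0$, with $x_0\ge1$ on every edge. They determine the following objects.

**Levels.** Let $d_i$ be the shortest-path metric for the edge lengths $1/h+x_i(e)$, and let
$$a_i(v)=\sum_{e\ni v}\min(1,x_i(e)).$$
Both decrease with $i$, and $a_0=\deg$. Let $B_0(v)=\{v\}$. For $i\ge1$, let $B_i(v)$ be the ball of radius $2$ around $v$ in $d_i$. Then $B_0(v)\subseteq B_1(v)\subseteq\cdots$.

**Clusters.** The level-$0$ clusters are the singletons $S_0(v)=\{v\}$. For $i\ge1$, the level-$i$ clusters form a neighborhood cover of $d_i$. The **home cluster** $S_i(v)$ is a fixed cluster that contains the ball of radius $4$ around $v$.

**Portals.** A level-$j$ cluster $A$ and a level-$(j+1)$ cluster $A'$ form a **portal** if $a_j(A\cap A')\ge1$. The portal has $\lceil a_j(A\cap A')\rceil$ **slots**. Each slot will be simulated by a **host** node in $A\cap A'$.

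**Cubes.** For a cluster $S$ of level at least $1$, take the slots of all portals involving $S$, if there are any. Number them so that each portal is an interval, and add spare slots up to the next power of two. The **cube** of $S$ is the hypercube on these slots. A portal slot belongs to the cubes of both of its clusters, except that singletons of level $0$ have no cube.

**Lemma 5.1.** *In expected polynomial time one can choose the weights, as multiples of $1/m$, together with hosts for all slots and a path between the hosts of each cube edge, such that:*

1. *$x_L=0$;*
2. *each node $v$ hosts $\tilde O(\deg v)$ slots;*
3. *the paths have dilation $\tilde O(h)$ and total congestion $\tilde O(1)$.*

The proof is deferred to Appendix A. From now on we fix such a hierarchy.

### 5.2 Charging Paths to Portals

For a nonempty path $p$, let $k(p)$ be the least $k$ with $x_k(p)<1$. Then $1\le k(p)\le L$.

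**Lemma 5.2.** *Consider nonempty simple paths with at most $h$ edges.*

1. *If $p$ joins $s$ and $t$, and $i\ge k(p)$, then $B_i(t)\subseteq S_i(s)$.*
2. *Fix a level $j$ and a set $X\subseteq V$. Let $P$ be a nonempty path set of congestion at most $T$. Suppose that every $p\in P$ has $k(p)>j$ and an endpoint $u$ with $B_j(u)\subseteq X$. Then $a_j(X)\ge1$ and $|P|\le T\,a_j(X)$.*

*Proof.* In the first case $d_i(s,t)\le2$, and $S_i(s)$ contains the ball of radius $4$ around $s$.

In the second case, take the shortest prefix of $p$, starting at $u$, whose $x_j$-weight is at least $1$. Every edge of this prefix has an endpoint in $B_j(u)$. For $j=0$ this holds because the prefix is a single edge. For $j\ge1$ it holds because the prefix without its last edge has length at most $2$. The values $\min(1,x_j(e))$ on the prefix sum to at least $1$. Hence each path uses at least one unit of the weight counted by $a_j(X)$, and each edge is used by at most $T$ paths. ∎

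### 5.3 Computing Inside a Cluster

**Lemma 5.3.** *Let $\theta\le\mathrm{poly}(n)$ be a power of two. Regard each cube as a concurrent-read, concurrent-write PRAM with $\theta$ processors and cells per slot, and with $\tilde O(1)$-bit words. Using tables of $\tilde O(\deg v)$ bits, all cubes can deterministically execute one PRAM step in $\tilde O(\theta+h)$ rounds, with $\tilde O(\theta)$ messages per edge.*

*Proof.* Each slot simulates a subcube of $\theta$ processors in a larger hypercube. A PRAM step takes $O(\log^2n)$ steps of that hypercube. Each of them sends at most $\theta$ words in each direction along each embedded path.

Every edge of $G$ serves its $\tilde O(1)$ paths in a fixed cyclic order, and the words are pipelined. For each incident edge and each position in its cycle, a node stores where the path continues or at which slot it ends. ∎

In particular, a cube can sort items, count and rank them within groups, and remove duplicates in $\tilde O(1)$ PRAM steps. It passes items to a neighboring cluster by ranking them and spreading them evenly over the slots of the common portal.

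## 6 The Deterministic Dictionary

### 6.1 Formal Results

This section proves the following statement for a single length scale.

**Proposition 6.1.** *For every $h\le2n$ there are tables of $\tilde O(\deg(v)+b(v))$ bits, computable in expected polynomial time, and a deterministic algorithm with an integer parameter $1\le T\le\mathrm{poly}(n)$, such that:*

- *The algorithm always takes $\tilde O(T+h)$ rounds, sends $\tilde O(T)$ messages per edge, and returns only correct records.*
- *Suppose that at most $T$ lookups ask for nonexistent keys, and that the others can be connected to holders by paths of congestion at most $T$ and dilation at most $h$. Then all lookups of existing keys are answered.*

### 6.2 Choosing the Caches

Let $S$ be a cluster of level $i\ge1$. For clusters $A$ and $A'$ of levels $j$ and $j+1\le i$, define the **share**
$$c_S(A,A')=a_j(A\cap A'\cap S)$$
if this number is at least $1$, and let $c_S(A,A')=0$ otherwise. A pair with a positive share is a portal. Each node lies in at most $\omega$ clusters per level, so
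$$\sum_S c_S(A,A')\le L\omega\cdot a_j(A\cap A'). \tag{1}$$

The **access network** of $S$ is a layered directed graph. Its vertices are $S$ and all clusters of levels below $i$. It has an arc $A\to A'$ of capacity $c_S(A,A')$ whenever this share is positive. For $X\subseteq V$, let $F_S(X)$ be the maximum flow to $S$ from the level-$0$ singletons of $X$. Let $H=\{v:b(v)>0\}$.

**Lemma 6.2.** *For every power of two $\lambda\ge1$ one can compute a set $U=U_S(\lambda)\subseteq H$ with*
$$F_S(H\setminus U)\le\lambda/2.$$
*If $F_S(H)\le\lambda/2$, then $U$ is empty. Otherwise there is a flow of value $\lambda/2$ in the access network in which each node $v$ supplies an amount $g(v)$ satisfying*
$$g(v)\,b(U)\le(\lambda/2)\,b(v). \tag{2}$$

*Proof.* Assume $F_S(H)>\lambda/2$. Add a source with an arc of capacity $\rho\,b(v)$ to each singleton $\{v\}$ with $v\in H$. The maximum flow is continuous in $\rho$ and grows from $0$ to $F_S(H)$. By linear programming, find the least $\rho$ for which it equals $\lambda/2$. Let $g(v)\le\rho\,b(v)$ be the supplies of such a flow.

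Take a minimum cut, and let $U$ consist of the nodes whose source arcs it cuts. Those arcs have total capacity $\rho\,b(U)\le\lambda/2$, which gives (2). The other arcs of the cut separate $H\setminus U$ from $S$, and they also have total capacity at most $\lambda/2$. ∎

The **$\lambda$-cache** of $S$ contains one copy of every record held in $U_S(\lambda)$. Let $\Lambda$ be the least power of two that is at least $2\omega m$. We build the nonempty caches for $\lambda=1,2,4,\dots,\Lambda$.

The two ends of this range behave as follows. The arcs leaving singletons have total capacity at most $2\omega m$, so $U_S(2\Lambda)=\emptyset$. Every arc has capacity at least $1$, so $U_S(1)$ contains every holder that has a path to $S$.

### 6.3 Rounding a Flow into Banks

A **bank** is a rooted tree in which every vertex has at most two children and is placed on a slot. Each leaf has a positive **mass**, which will determine how much it stores.

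**Lemma 6.3.** *In expected polynomial time one can choose $2\lambda$ banks for every nonempty $\lambda$-cache of every cluster $S$, such that:*

1. *each bank has its root in the cube of $S$ and depth $O(\log^2n)$, and every parent shares a cube with each of its children;*
2. *the leaves of each bank have total mass at least $1/2$;*
3. *in each cache, node $v$ hosts at most $\lceil6g(v)\rceil$ leaves, of total mass at most $6g(v)$;*
4. *over all caches, each slot carries $\tilde O(1)$ vertices.*

*Proof.* Fix a cache and multiply its flow by $6$, so that the value is $3\lambda$. At each singleton $\{v\}$, divide the mass $6g(v)$ equally into $\lceil6g(v)\rceil$ **bundles**.

Move the bundles up one level at a time. Each bundle independently picks an outgoing arc with probability proportional to the flow on it. At the next cluster, repeatedly merge two bundles of mass below $1/2$ for as long as this is possible.

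All masses stay at most $1$, and each cluster ends up with at most one bundle of mass below $1/2$. Therefore $S$ ends up with at least $3\lambda-1\ge2\lambda$ bundles of mass at least $1/2$. Keep $2\lambda$ of them.

We next bound the number of bundles that cross an arc $\alpha$ of capacity $c$ from level $j$ to level $j+1$. Let $\pi(A)$ be the probability that the flow-proportional random walk from $A$ uses $\alpha$. For $r\le j$, let $X_r$ be the sum over all level-$r$ bundles of their mass times the $\pi$-value of their cluster. Let $X_{j+1}$ be the mass that crosses $\alpha$.

The value $X_0$ is the flow on $\alpha$, so $X_0\le6c$. Merging does not change $X_r$. Given the bundles at level $r$, the variable $X_{r+1}$ is a sum of independent $[0,1]$-variables and has mean $X_r$. Since $e^{1/t}-1\le1/(t-1)$ for $t>1$,
$$\mathbb E\,e^{X_{r+1}/t}\le\mathbb E\,e^{X_r/(t-1)}.$$
Start with $t=2L$ and apply this at most $L$ times. We get $\mathbb E\,e^{X_{j+1}/(2L)}\le e^{6c/L}$.

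By Markov's inequality, with high probability $X_{j+1}\le12c+O(L\log n)$ for all arcs of all caches. We check this and resample if it fails. Since $c\ge1$, at most $2X_{j+1}+1=\tilde O(c)$ bundles cross $\alpha$.

It remains to turn the history of each kept bundle into a tree. Create one vertex for every crossing of a portal. By (1), and since there are $O(\log n)$ values of $\lambda$, the vertices of all caches can be spread over the slots of their portals with $\tilde O(1)$ per slot. Crossings out of singletons are the leaves, and they have the masses of their bundles.

When a bundle is formed in a cluster $A$, join the incoming crossings of its constituents by a balanced binary tree. Place each internal vertex on the slot of a different constituent. Make the root the child of the bundle's outgoing crossing, or the root of the bank if $A=S$. All these slots lie in the cube of $A$. This at most doubles the load of a slot and adds depth $O(\log n)$ per level. ∎

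### 6.4 Storing and Querying a Cache

**Layout.** Fix a nonempty $\lambda$-cache, and let $Y=\lceil b(U)/\lambda\rceil$. We store the cache once for each $f\in\mathcal F_\lambda$.

The function $f$ divides the key space into $\lambda$ bins. Divide each bin into as few key intervals as possible, subject to each interval containing at most $Y$ cached records. Call these intervals **pieces**. There are at most $2\lambda$ of them. Every key, cached or not, lies in exactly one piece, and keys in different bins lie in different pieces.

Assign each piece to its own bank. Write its records into the leaves in sorted order, with at most $\lceil2\mu Y\rceil$ records in a leaf of mass $\mu$. Each internal vertex stores a separating key. The sorted list of pieces, with the addresses of their roots, is spread over the cube of $S$. This takes $O(1)$ entries per slot, because $\lambda/2<F_S(H)$ and $F_S(H)$ is at most the number of slots.

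**Space.** By (2), the number of records that $v$ stores for one function and one cache is at most
$$12g(v)Y+\lceil6g(v)\rceil\le6b(v)+18g(v)+1.$$
Also $g(v)\le\omega\deg(v)$, and $v$ hosts leaves only if $v\in S$. A node lies in $\tilde O(1)$ clusters, each with $\tilde O(1)$ caches and functions. Everything else takes $\tilde O(1)$ bits per slot. The total at $v$ is $\tilde O(\deg(v)+b(v))$ bits.

**Lemma 6.4.** *Let $K\ge1$ be an integer. Suppose that each cube of some level holds at most $K\lambda$ queries, with $\tilde O(K)$ per slot. Then all of them can be looked up in the $\lambda$-caches of their clusters in $\tilde O(1)$ PRAM steps, with $\theta=\tilde O(K)$.*

*Proof.* Keep one representative of each key, and copy its result to the duplicates at the end. A **sweep** goes through all $f\in\mathcal F_\lambda$. For each $f$, every pending key finds its piece by binary search. Each piece admits up to $2\gamma K$ pending keys. An admitted key descends the bank, returns with its record or with "not cached", and stops being pending.

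Give each bank vertex $2\gamma K$ cells, indexed by the rank of admission. Then all banks can be searched simultaneously without conflicts. By Lemma 6.3, this needs $\theta=\tilde O(K)$ and $\tilde O(1)$ steps.

Let $Q$ and $Q'$ be the pending keys of one cube before and after a sweep. By Lemma 2.2, for some $f$ the keys of $Q'$ lie in at least $\min(|Q'|,\lambda)/\gamma$ pieces. Each of these pieces rejected a key, so it admitted $2\gamma K$ keys. Hence
$$K\lambda\ge|Q|\ge2K\min(|Q'|,\lambda).$$
The minimum cannot be $\lambda$, so $|Q'|\le|Q|/2$. Thus $O(\log n)$ sweeps suffice. ∎

### 6.5 The Lookup Algorithm

A lookup from $s$ creates a **query**, which visits $S_1(s),S_2(s),\dots$ in order. At level $j<L$ it belongs to one **class** for each $i>j$, namely
$$\bigl(S_j(s),\,S_{j+1}(s),\,S_i(s)\bigr).$$
The class $(A,A',S)$ is **overloaded** if more than $2T\,c_S(A,A')$ unanswered queries belong to it. An unanswered query is **active** if one of its classes is overloaded, or if it is at level $L$.

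The table of $s$ contains the names of its home clusters, the addresses of the portals between them, and the shares of its classes. Each query carries a copy of these $\tilde O(1)$ bits, so a cube can determine its active queries by sorting and counting.

> **Algorithm 1:** $\mathrm{Lookup}(h,T)$
>
> 1. Each node $s$ answers its lookups for records that it holds. It places queries for its other lookups on the portal $(\{s\},S_1(s))$.
> 2. For $i=1,\dots,L$, every level-$i$ cube does the following.
>    1. For $\lambda=\Lambda,\Lambda/2,\dots,1$: determine the active queries, and look them up in the $\lambda$-cache using Lemma 6.4 with $K=8LT$.
>    2. Discard the queries that are still active.
>    3. Pass the other unanswered queries to their next home clusters.
> 3. Return all answers by reversing the recorded moves.

Every step has a fixed budget of rounds and cells, with $\theta=\tilde O(T)$. A portal accepts $2T$ queries per slot, and a $\lambda$-cache accepts $K\lambda$ queries. Anything beyond these limits is discarded. Together with Lemma 5.3 and the space bound above, this proves all of Proposition 6.1 except its second item.

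For that item, fix simple paths as in its hypothesis. A query for a nonexistent key is **void**. Every other query has a nonempty path $p$ from its source $s$ to a holder $t$, which we call its **target**. At level $i$ the query is **near** if $k(p)\le i$, and **far** otherwise. The algorithm does not know these types.

We prove the following statement by induction on $j$.

> $(I_j)$ Up to the end of level $j$, only void queries have been discarded. If $j<L$, then no class is overloaded among the queries that leave level $j$.

At level $0$, all classes of $s$ have share $\deg(s)$, and $s$ creates at most $T\deg(s)+T$ queries. So $(I_0)$ holds. The next lemma shows that the access network accounts for all near queries, including those that left a lower level early.

**Lemma 6.5.** *Assume $(I_j)$ for all $j<i$, and let $S$ be a level-$i$ cluster. Each near query arriving at $S$ can be assigned a path from its target to $S$ in the access network, so that an arc of capacity $c$ is used at most $3Tc$ times.*

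*Proof.* For a query with path $p$ from $s$ to $t$, let $k=k(p)\le i$. Assign to it the sequence $A_0,\dots,A_i$ given by
$$S_0(t),\dots,S_{k-1}(t),\;S_k(s),\dots,S_i(s)=S.$$

Consider a step $A_j\to A_{j+1}$ with $j<k$. The balls around $t$ are nested, so Lemma 5.2(1) and the definition of home clusters give $B_j(t)\subseteq A_j\cap A_{j+1}\cap S$. By Lemma 5.2(2), the arc exists and at most $Tc$ queries use it in this way.

Now consider a step with $j\ge k$. The query left level $j$ as a member of the class $(A_j,A_{j+1},S)$. By $(I_j)$, at most $2T\,c_S(A_j,A_{j+1})$ queries did so. In particular the share is positive, and the arc exists. ∎

*Proof of Proposition 6.1.* Assume $(I_j)$ for all $j<i$, and consider a level-$i$ cluster $S$. Suppose first that $i<L$. Apply Lemma 5.2(2) to the far queries of one class, using their sources as endpoints. It shows that
$$\text{a class of share } c \text{ contains at most } Tc \text{ far queries.} \tag{3}$$
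In particular, a class that contains a far query has $c\ge1$.

By (3), more than half of the members of an overloaded class are near or void. All its members are active, and each query belongs to at most $L$ classes. Therefore, at every moment,
$$\#\text{active}\le2L\,(\#\text{active near}+T). \tag{4}$$
This also holds for $i=L$, where no query is far.

We claim that before stage $\lambda$, every active near query has its target outside $U_S(2\lambda)$. For $\lambda=\Lambda$ that set is empty. Suppose the claim holds for $\lambda$. Dividing the paths of Lemma 6.5 by $3T$ gives a feasible flow, so
$$\#\text{active near}\le3T\cdot F_S\bigl(H\setminus U_S(2\lambda)\bigr)\le3T\lambda.$$
By (4), at most $8LT\lambda$ queries are active. All of them are therefore looked up, and those with targets in $U_S(\lambda)$ are answered. Classes only shrink, so an inactive query never becomes active at this level. Hence, after stage $\lambda$, every active near query has its target outside $U_S(\lambda)$. This is the claim for the next stage.

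By Lemma 6.5, the target of every near query has a path to $S$, and so it lies in $U_S(1)$. Thus no near query is active after the last stage.

No far query is active either. Otherwise it would belong to an overloaded class of share $c\ge1$. By (3), that class has more than $Tc\ge T$ members that are not far. At most $T$ of them are void, so the class would contain an active near query.

Step 2.2 therefore discards only void queries, and afterwards no class is overloaded. The classes $(S,A',A')$ show that the remaining queries fit through their portals. This proves $(I_i)$.

At level $L$, every unanswered query is active and every non-void query is near. So all lookups of existing keys have been answered. ∎

*Proof of Theorem 1.2.* Let $\hat n$ be the least power of two that is at least $n$. Build the tables for all powers of two $h\le\hat n$. Run $\mathrm{Lookup}(\min(T,\hat n),T)$ for $T=1,2,4,\dots$. Sources keep their lookups, so nothing is lost when a run discards queries. The first run with $T\ge\mathrm{OPT}+z$ satisfies the hypothesis of Proposition 6.1. The running times up to that run form a geometric sum. If $\mathrm{OPT}=0$, the answers are already local. ∎

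## 7 Routing by Name

It remains to deliver a packet once its destination has been looked up. The **label** of a node $t$ contains the following data for every scale $h$ and every level $i\ge1$:

- the name of $S_i(t)$;
- the names of the at most $\omega$ level-$i$ clusters $S$ that contain $B_i(t)$;
- for each such $S$, the address of the portal $(S_{i-1}(t),S)$ in the cube of $S$, if that portal exists.

A label has $O(\log^4n)$ bits.

**Lemma 7.1.** *Suppose that a demand has paths of congestion at most $T$ and dilation at most $h$, and that the sources know the labels of their destinations. Then it can be delivered deterministically in $\tilde O(T+h)$ rounds, with $\tilde O(T)$ messages per edge.*

*Proof.* For a packet from $s$ to $t\ne s$, the source uses the label to find the least $k\ge1$ with $B_k(t)\subseteq S_k(s)$. Let $p$ be the packet's path in the hypothesis, made simple. By Lemma 5.2(1), $k$ exists and $k\le k(p)$. The packet follows the sequence
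$$S_0(s),S_1(s),\dots,S_k(s),S_{k-1}(t),\dots,S_0(t).$$

Each step joins levels $j$ and $j+1$ for some $j<k(p)$. Both of its clusters contain $B_j(s)$ on the way up, and both contain $B_j(t)$ on the way down. By Lemma 5.2(2), they form a portal, and this portal receives at most $T$ packets per slot in each direction.

Process the levels upward and then downward, and let each packet wait at its top cluster in between. This takes $\tilde O(1)$ PRAM steps with $\theta=O(T)$. All slots of the last portal are hosted at $t$. ∎

*Proof of Theorem 1.1.* Give each node one record, whose key is its name and whose value is its label. The tables then have $\tilde O(\deg v)$ bits.

For $T=1,2,4,\dots$ and $h=\min(T,\hat n)$, first run $\mathrm{Lookup}(h,T)$ with one lookup per packet. Then run the algorithm of Lemma 7.1 on copies of the packets whose labels are known. Discard any copy that has no valid sequence of portals or exceeds the budget. Each copy carries its source name and a serial number, so destinations can ignore duplicates.

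The optimal paths of the demand also connect the lookups to their holders. Hence both parts succeed once $T\ge\mathrm{OPT}(d)$, and the total time is $\tilde O(\mathrm{OPT}(d))$. ∎

*Proof of Corollary 1.3.* Use $h=\hat n$ in every run. Every simple path has at most $h$ edges, so the first run with $T\ge C^*$ succeeds. By then each edge has carried $\tilde O(C^*)$ messages. ∎

## A Deferred Proofs

*Proof of Lemma 5.1.* We write $x_i=y_i+\dots+y_L$. Here $y_0\equiv1$, and $y_1,\dots,y_L$ start at zero and only increase. For an edge function $y$, write $|y|=y(E)$. Assume $\Delta\ge1$, and set
$$R=\lceil20\Delta\ln(10n)\rceil,\qquad W=8\omega^2m,\qquad \eta=128R\omega^2\ln n,\qquad \kappa=1+\eta\ln W.$$

**The demands of the cubes.** For the current weights, compute the clusters, portals and cubes. Each slot gets a distribution for its host. For a slot of a portal $(A,A')$ between levels $j$ and $j+1$, the distribution is proportional to $a_j$ on $A\cap A'$. The spare slots of a cube copy the distributions of distinct portal slots of that cube.

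Consider the portals that involve a level-$i$ cluster. A node $v$ lies in both clusters of at most $2\omega^2$ of them. Each such portal places at most $2a_{i-1}(v)$ slots at $v$ in expectation. Including spare slots, the level-$i$ cubes therefore place at most $8\omega^2a_{i-1}(v)$ slots at $v$ in expectation.

For a level $i$ and a hypercube dimension $r$, let $\mathcal D_{i,r}(u,u')$ be the expected number of dimension-$r$ edges of level-$i$ cubes whose ends are hosted at $u$ and $u'$, when hosts are drawn independently. These cube edges form a matching. Hence the demand incident to $v$ is at most $8\omega^2a_{i-1}(v)$, and the total demand is at most $W$. Every pair with positive demand has $d_i(u,u')\le\Delta$, so it is joined by a path of at most $Rh$ edges.

Call $\mathcal D_{i,r}$ **routable** if it has a fractional routing of congestion at most $\kappa$ on paths of at most $Rh$ edges. This is a polynomial-size linear program on a layered copy of $G$.

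**An update.** Suppose that some $\mathcal D=\mathcal D_{i,r}$ is not routable. By duality there are lengths $\xi\ge0$ with $|\xi|=1$ and
$$\sum_{u,u'}\mathcal D(u,u')\,\mathrm{dist}_\xi(u,u')>\kappa.$$
Here $\mathrm{dist}_\xi\le1$ is the least $\xi$-length of a path with at most $Rh$ edges.

Let $\sigma(\tau)$ be the demand between pairs with $\mathrm{dist}_\xi\ge\tau$. Then $\int_0^1\sigma(\tau)\,d\tau>1+\eta\ln W$, and the interval $[0,1/W]$ contributes at most $1$. So some $\tau\in(0,1]$ satisfies $\tau\sigma(\tau)\ge\eta$.

Let $y$ be $(R/\tau)\xi$, rounded up to multiples of $1/m$, and add $y$ to $y_i$. Then
$$1\le|y|\le2R/\tau\le2R\,\sigma(\tau)/\eta. \tag{5}$$
Every pair counted by $\sigma(\tau)$ now has $d_i\ge R$, because each path between them has more than $Rh$ edges or has $y$-weight at least $R$. We recompute the demands and repeat until all of them are routable.

**The potential.** Define
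$$Z_i(u)=\sum_{v\in V}e^{-d_i(u,v)/(10\Delta)}\in[1,n].$$
It never increases. Let $(u,u')$ be a pair counted by $\sigma(\tau)$, and let $Z_i'$ denote the values after the update.

For each $v$, one of the two new distances to $u$ and $u'$ is at least $R/2$, so its term is at most $1/(10n)$. The other term is at most $e^{0.1}$ times the old term for $u$, because the old distance between $u$ and $u'$ was at most $\Delta$. Thus
$$Z_i'(u)+Z_i'(u')\le e^{0.1}Z_i(u)+0.1\le1.21\,Z_i(u).$$
The same bound holds with $Z_i(u')$ on the right. By the AM–GM inequality,
$$Z_i'(u)Z_i'(u')\le0.605^2\,Z_i(u)Z_i(u')\le e^{-1}Z_i(u)Z_i(u').$$
Taking logarithms and summing over these pairs gives
$$\sigma(\tau)\le8\omega^2\sum_u a_{i-1}(u)\,\ln\frac{Z_i(u)}{Z_i'(u)}.$$

Now sum (5) over all updates made so far at level $i$. The weights $a_{i-1}$ only increase, each $\ln Z_i(u)$ falls by at most $\ln n$ in total, and $a_{i-1}(V)\le2|x_{i-1}|$. Therefore, at all times and for every $i\ge1$,
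$$|y_i|\le\frac{32R\omega^2\ln n}{\eta}\,|x_{i-1}|=\frac{|x_{i-1}|}{4}.$$

Since $|x_i|=|y_i|+|x_{i+1}|$, with $x_{L+1}=0$, downward induction gives $|x_i|\le|x_{i-1}|/2$. Together with $|x_0|=m+|x_1|$, this yields $|x_1|\le m$ and $|x_L|\le2m/2^L<1$.

By (5), every update adds at least $1$ to $|x_1|$. So there are at most $m$ updates. None of them is at level $L$, and hence $x_L=0$.

**Rounding.** Draw all hosts independently. For each cube edge, independently draw a path between its hosts from the fractional routing of the corresponding $\mathcal D_{i,r}$.

For fixed $i$ and $r$ the cube edges have disjoint ends, so their paths are independent. Their expected congestion is at most $\kappa$ on every edge. By Chernoff bounds, with high probability each of the $O(\log^2n)$ pairs $(i,r)$ contributes congestion $O(\kappa)$, and each node $v$ hosts $\tilde O(\deg v)$ slots. We check both conditions and resample until they hold. ∎
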